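# Randomized Margin Maximizing with $o(\sqrt N)$ Least-Squares Calls per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many boosting algorithms use a base learner that fits real targets by weighted least squares over a linear space of functions. With such a learner, maximizing the margin on $N$ examples is a linear program, and each call is one linear system solve. Interior point methods come within $\nu$ of the maximum margin after $O(\sqrt N\ln(N/\nu))$ calls. For spaces of unrestricted dimension, the factor $\sqrt N$ has been the best known since 1988.

We show that randomization lowers this factor. For every fixed $c<1/2$, we give an algorithm that always reaches accuracy $\nu$ and makes $O(\sqrt N(\ln N)^{-c}\ln(2/\nu))$ calls in expectation. For $\nu=1/(4\sqrt N)$ it makes only $O(\sqrt N(\ln N)^{-c})$ calls in total, whereas every deterministic algorithm needs $\Omega(\sqrt N)$. These results assume exact real arithmetic and freely chosen weights and targets. They count calls only, not the computation between calls.

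## 1. Introduction

A boosting algorithm repeatedly reweights its examples and asks a base learner for a hypothesis. Rätsch and Warmuth (2005) asked how many calls are needed to come within $\nu$ of the maximum margin $\rho^*$. Their algorithm AdaBoost$^*_\nu$ needs $2\ln N/\nu^2$ calls if every hypothesis returned has range $[-1,1]$ and edge at least $\rho^*$. Grønlund et al. (2019) later determined the optimal size of the final ensemble.

Rätsch and Warmuth also point out that the base learner may be strong, and in their application to kernel learning it is an exact solver for a reweighted quadratic problem. We study the number of calls for the most basic solver of this kind, weighted least squares, which is also the base learner of LogitBoost (Friedman et al., 2000). It ignores the range constraint, so the booster has to enforce that constraint itself.

In this form the question is also a question about linear programming. A call solves one system with a matrix $A^\top WA$, where $W$ is diagonal, and finding a positive margin means solving $Ax>0$. Renegar (1988) showed that $O(\sqrt N)$ solves suffice per bit of accuracy. Lee and Sidford (2019) replaced $N$ by the rank of $A$, up to logarithmic factors, which gives no gain when the rank is proportional to $N$. Reweighting and acceleration are faster at low accuracy (Christiano et al., 2011; Ene and Vladu, 2019; Carmon et al., 2020; Jambulapati et al., 2022), but their bounds are polynomial in $1/\nu$. Algorithms that read the entries of $A$ have been sped up by other means (e.g., Cohen et al., 2019). As far as we know, no earlier method needs only $o(\sqrt N)$ black-box solves per bit in the worst case. The known lower bounds concern particular interior point methods (Todd and Ye, 1996; Deza et al., 2008) or matrix-vector products (Kornowski and Shamir, 2024).

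Our main result, Theorem 10, saves a factor $(\ln N)^c$ over Renegar's bound, for any fixed $c<1/2$ and with no assumption on the data or the dimension. To show that the saving really comes from randomness, we add a deterministic lower bound (Theorem 11). Together they show that $\sqrt N$ is a barrier for deterministic algorithms and that randomized algorithms can pass it. The saving is only polylogarithmic and the constants are very large. We make no claim about running time.

Several of our tools are borrowed. Minimizing a convex potential subject to all earlier answers is the totally corrective scheme of Warmuth et al. (2006). Giving troublesome coordinates extra weight goes back to Christiano et al. (2011), Mądry (2013) and Lee and Sidford (2019). Sketches that detect fast coordinates were used by van den Brand et al. (2020). Charging the errors of a learned model to a Frobenius norm is an idea of Karmarkar et al. (2025). The new step is to make sketching and reweighting work together, although reweighting invalidates a sketch.

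Section 2 fixes the model and Section 3 describes the algorithm. Section 4 contains its analysis, and Section 5 treats deterministic algorithms.

## 2. Preliminaries and Basic Notation

We are given examples $(\mathbf x_i,y_i)$, $i=1,\dots,N$, with $y_i=\pm1$. The base learner works over a linear space $\mathcal F$ of real functions. Put
$$V=\{(y_ih(\mathbf x_i))_{i\le N}:h\in\mathcal F\}.$$
The booster does not know $V$. In one *call* it chooses positive weights $w$ and a target $b\in\mathbb R^N$, and receives the $v\in V$ that minimizes $\|v-b\|_w^2=\sum_iw_i(v_i-b_i)^2$.

The admissible hypotheses are those with range $[-1,1]$ on the sample, so the maximum margin is
$$\rho^*=\max\{\min\nolimits_i v_i: v\in V,\ \|v\|_\infty\le1\}.$$
Let $\theta^*=\min_{v\in V}\|v-\mathbf 1\|_\infty\le1$. Rescaling $v$ shows that $\rho^*=(1-\theta^*)/(1+\theta^*)$. It therefore suffices to find $v\in V$ with $\|v-\mathbf 1\|_\infty\le\theta^*+\nu/2$. One last call, with target $v$, then returns the hypothesis itself.

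Unmarked norms are Euclidean norms or operator norms. Products, quotients and roots of vectors are taken coordinatewise. We write $x_I$ for $x$ with the entries outside $I$ set to zero, and $e_i$ for a unit coordinate vector.

It is convenient to treat a subspace and its orthogonal complement together. For $L\subseteq\mathbb R^m$ put $n=2m$ and $\mathcal V=L\times L^\perp\subseteq\mathbb R^n$. Let $\sigma$ exchange the two halves of the coordinates, so that $\sigma\mathcal V=\mathcal V^\perp$. Let $P$ be the orthogonal projection onto $\mathcal V$ and $Q=I-P$. Then $\sigma P=Q\sigma$. Let $P_w$ be the projection onto $\mathcal V$ in the norm $\|\cdot\|_w$. For the subspaces used below, applying $P_w$ takes $O(1)$ calls (Appendix A), and we count it as one call.

The **phase problem** is to find $v\in\mathcal V$ with
$$1+v_i>0\quad\text{and}\quad(1+v_i)(1+v_{\sigma i})\ge16\qquad\text{for all }i.\tag{1}$$

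We solve it by elimination. A *cut* is a known vector of $\mathcal V^\perp$. A *candidate* is a vector $x\ge0$ that is orthogonal to all cuts made so far and satisfies
$$\sum_ix_i=n,\qquad\sum_i\sqrt{x_ix_{\sigma i}}\ge n/4.$$
The candidates form a compact convex set $\mathcal C$. By Cauchy–Schwarz, each of them satisfies
$$\langle x,\sigma x\rangle\ge n/16.\tag{2}$$

Weights are *balanced* if $w_{\sigma i}=1/w_i$. For such weights put $v(b)=P_w(b+\sigma b/w)$. The *weighted cut at $b$* is $\sigma v(b)$. It is linear in $b$.

Fix $c\in(0,1/2)$. All implied constants may depend on $c$, and $n$ is assumed large. For bounded $n$, all of $\mathcal V$ can be learned with $n$ calls. We use the following parameters, where $\ell=\ln n$.

| Symbol | Value | Role |
|---|---|---|
| $G$ | $\sqrt n\,\ell^{c}$ | progress per round |
| $R$ | $\sqrt n\,\ell^{-5}$ | size of a spike |
| $\delta$ | $\sqrt n\,\ell^{-2}$ | tolerance of predictions |
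| $k,\ s$ | $\lceil\sqrt n\,\ell^{-8}\rceil,\ \lceil 8G/R\rceil$ | sparsity bounds |
| $\tau_0,\ \beta_0$ | $R,\ 1$ | threshold and coefficient of level 0 |
| $\tau_l,\ \beta_l$ | $2^lG,\ l^{-2}$ | the same for level $l\ge1$ |
| $l^*$ | $\lceil15\log_2\ell\rceil$ | a fixed high level |
| $\varepsilon,\ \Lambda,\ \kappa$ | $\ell^{-17},\ \ell^{51},\ \ell^{66}$ | strength of reweighting |
| $\eta$ | $\ell^{-80}$ | neighbor threshold |
| $J$ | $\lfloor\ell/(324\ln\ell)\rfloor$ | number of shells |

## 3. The Algorithm

The outer loop multiplies a scale $\mu$ by four in each phase.

---
**Algorithm 1:** The outer loop

1. **Initialize:** $\mu=1$, $p=\mathbf 1$, $v=0$.
2. **Repeat:**
   - (a) Solve the phase problem for the subspace $\mathcal V/p$. Write the solution as $v'/p$ with $v'\in\mathcal V$.
   - (b) Set $v\leftarrow(v+v')/2$, $\ p\leftarrow\mathbf 1+(p+v')/2$ and $\mu\leftarrow4\mu$.
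   - (c) Lower the entries of $p$, keeping them at least 1, until $p_ip_{\sigma i}=\mu$ for all $i$.
---

The loop maintains $p_ip_{\sigma i}=\mu$ and $1\le p\le2+v$. The first property ensures that $\sigma(\mathcal V/p)=(\mathcal V/p)^\perp$. Step (c) is possible by (1). Writing $v=(x,u)$, after $\log_4\mu$ phases we have
$$x\in L,\quad u\in L^\perp,\quad x,u\ge-1,\quad(2+x_i)(2+u_i)\ge\mu\ \text{ for all }i.\tag{3}$$

Within a phase we make cuts until $\mathcal C$ is empty. Progress is measured by the minimum over $\mathcal C$ of a convex potential $\Phi$ whose range is $O(n)$. A single cut can be evaded by moving one coordinate by about $\sqrt n$, which is the source of the usual bound. We want to force progress $G\gg\sqrt n$ with $O(1)$ calls.

A random sketch of $Q$ predicts such moves without further calls, but it can only handle $k\ll\sqrt n$ active coordinates. Older active coordinates are handled by reweighting instead. To keep the two mechanisms apart, we surround the old coordinates by $J$ shells of neighbors. A move that is consistent with the sketch then splits into two parts. The inner part is cheap under the new weights. The outer part is nearly in $\mathcal V$, and so cannot evade a cut. The error of the splitting is of relative order $1/J$.

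**Potential.** Let $\psi_\tau(t)=t^2/(2\tau)$ for $0\le t\le2\tau$, and $\psi_\tau(t)=2t-2\tau$ for larger $t$. Initially
$$\Phi(x)=\sum_i\sum_{l\ge0}\beta_l\,\psi_{\tau_l}(x_i).$$
Each coordinate has a *level* $l(i)$, initially 0. It is *low* if $l(i)\le1$ and *high* otherwise.

**Sketch.** At the start of the phase we compute a matrix $\hat Q$ such that
$$\|\hat Q\|\le1,\qquad\|(\hat Q-Q)_{I\times I}\|\le\ell^{-3}\quad\text{whenever }|I|\le2k.\tag{4}$$

**Epochs.** We keep a growing set $A$ of *active* coordinates, closed under $\sigma$. A phase is divided into epochs, and $S$ denotes the value of $A$ at the start of the current epoch. An epoch is set up in three steps.

- Build sets $S=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_J$, closed under $\sigma$, such that for $0\le j<J$
$$|Z_{j+1}|\le\ell^{81}|Z_j|,\qquad \|(Qe_i)_{Z_j}\|^2\le\eta\ \text{ for all }i\notin Z_{j+1}.\tag{5}$$
- Find a *lift*. This is a vector $v\in\mathcal V$ with $v\ge-1$ such that in each pair $\{i,\sigma i\}\subseteq Z_J$ one coordinate has $v_i\ge\kappa$. Call that coordinate *favored* and its partner *disfavored*. Make the cut $\sigma v$, and add $\Lambda\psi_{\tau_{l^*}}(x_i)$ to $\Phi$ for every disfavored $i$.
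- Choose balanced weights. Favored coordinates get weight $\varepsilon^2$ in $S$ and weight $1/\ell$ in $Z_J\setminus S$. Coordinates outside $Z_J$ get weight 1.

*Shell* $j$ is $Z_j\setminus Z_{j-1}$. Shell 0 is $S$, and shell $J+1$ is the complement of $Z_J$. Put $\omega_0=\varepsilon^2$ and $\omega_j=(j/(J+1))^2$ for $j\ge1$. The *cutoff* $\chi\in[0,1]^n$ equals 0 on $Z_1$ and equals $\omega_j$ on shell $j\ge2$. A high coordinate is *exceptional* if it lies outside $S$ or has level above $l^*$.

**Predictions.** Let $z$ be the current minimizer of $\Phi$. For a candidate $x$, write
$$x-z=\Delta^{\rm hi}+\Delta^S+\Delta^\circ,$$
where the parts are supported on the high coordinates, the low coordinates in $S$, and the low coordinates outside $S$. We predict $Qx$ by the affine function
$$q(x)=Qz+Q\Delta^{\rm hi}+Q\Pi\Delta^S+\hat Q\Delta^\circ .$$
Here $\Pi$ is the orthogonal projection onto the span of the vectors *stored* in this epoch. These are supported on $S$, and their images under $Q$ are known. Predictions are judged in the seminorm
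$$\|y\|_A=\max_{|I|\le s}\|y_{(A\cup I)\setminus Z_1}\|.$$
A *spike* of $x$ is a coordinate of level 0 with $|x_i-z_i|>R$.

---
**Algorithm 2:** One phase

**Initialize:** Compute $\hat Q$. Start the first epoch with $A=S=Z_J=\emptyset$. Stop as soon as $\mathcal C$ is empty. Restart with fresh randomness if $\sqrt n$ calls have been made or a step cannot be carried out.

1. Let $z$ minimize $\Phi$ over $\mathcal C$. If $z_i\ge\tau_{l(i)}$ for some $i$, *promote* $i$ and repeat this step. To promote $i$, add $\beta_{l(i)}x_i$ to $\Phi$, raise $l(i)$ by one, and put $i$ and $\sigma i$ into $A$. If the new level is 2, also make the cuts $Qe_i$ and $Qe_{\sigma i}$.
2. If $|A\setminus S|>k$, start a new epoch and go to step 1.
3. Begin a *round*. Compute $Qz$. Make the weighted cut at $e_i$ for each exceptional $i$, unless it was already made in this epoch.
4. **While** $D=\{x\in\mathcal C:\Phi(x)\le\Phi(z)+G\}$ is nonempty and $|A\setminus S|\le k$:
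   - (a) If possible, choose $x\in D$ with $\|q(x)\|_A\le\delta$. Otherwise separation gives a vector $\phi$ with $\langle\phi,\cdot\rangle\le\|\cdot\|_A$ and $\langle\phi,q(\cdot)\rangle>\delta$ on $D$. In that case make the cut $Q\phi$, and choose any remaining $x\in D$. If none remains, leave the loop.
   - (b) Compute $Qx$. If $\|Qx-q(x)\|_A>\delta$, this is a *miss*. Compute $Q\Delta^S$ and store $\Delta^S$.
   - (c) Otherwise it is a *hit*. Put the spikes of $x$ and their partners into $A$, and make the weighted cut at $x$. If this round had an earlier hit, the present one is called *repeated*. Then let $x^-$ be the preceding hit, put $y=x-x^-$ and $g=\chi\,y_A$, and also make the weighted cut at $Qg$.
5. Go to step 1.
---

## 4. Detailed Analysis

We first show that an empty candidate set solves the phase problem. We then bound the numbers of rounds, misses and repeated hits.

### 4.1 Candidates and cuts

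**Lemma 1** *If $\mathcal C$ is empty, then (1) has a solution $v$ such that $\sigma v$ is a linear combination of the cuts.*

**Proof** Suppose not. Then a hyperplane separates the subspace of such vectors $v$ from the convex set defined by (1). Write its normal as $\sigma x\ne0$. Then $x$ is orthogonal to all cuts, and $\langle\sigma x,v\rangle\ge0$ on the set (1). That set is closed under increasing coordinates, so $x\ge0$. The infimum of $\langle\sigma x,v\rangle$ over it is $4\sum_i\sqrt{x_ix_{\sigma i}}-\sum_ix_i$. Hence a multiple of $x$ is a candidate, a contradiction. ∎

**Lemma 2** *For balanced weights, $v(b)+\sigma v(b)/w=b+\sigma b/w$. If $x$ is orthogonal to the weighted cut at $b$, then for every vector $g$*
$$\langle x,\sigma x\rangle\le\|x-b-Pg\|_w^2+2\langle\sigma g,Qx\rangle .$$

**Proof** The map $Fb=\sigma b/w$ is an involution that is self-adjoint for $\langle\cdot,\cdot\rangle_w$. It maps $\mathcal V$ onto its $w$-orthogonal complement, so $FP_w=(I-P_w)F$. This gives $(I+F)v(b)=(I+F)b$.

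Put $x'=x-v(b)-Pg$. Since $\langle v,\sigma v\rangle=0$ on $\mathcal V$ and $\sigma P=Q\sigma$,
$$\langle x,\sigma x\rangle-2\langle\sigma g,Qx\rangle=\langle x',\sigma x'\rangle=\langle x',Fx'\rangle_w\le\|\tfrac12(I+F)x'\|_w^2 .$$
On the right we may replace $v(b)$ by $b$. Finally, $\frac12(I+F)$ is a $w$-orthogonal projection. ∎

### 4.2 Sketches, shells and lifts

We use the following bound (Davidson and Szarek, 2001). If $r\ge d$, all singular values of an $r\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.

**Lemma 3** *A matrix satisfying (4) can be found with $O(\sqrt n/\ell)$ calls and failure probability at most $1/n$. Given $Z_j$, a set satisfying (5) can be found with $O(\ell)$ calls and failure probability at most $1/n^2$.*

**Proof** Take an $n\times r$ Gaussian matrix $\Gamma$ with $r$ a large multiple of $k\ell^7$, and compute $K=Q\Gamma\Gamma^\top/r$. Apply the bound with $t^2=6k\ell$ to each of the at most $n^{2k}$ subspaces $\mathbb R^I+Q\mathbb R^I$ with $|I|=2k$. This shows that $\|(K-Q)_{I\times I}\|\le\ell^{-3}/2$ for all such $I$. Let $\hat Q$ be any matrix of norm at most 1 that has the same property as $Q$.

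For the second claim, apply $Q$ to $O(\ell)$ Gaussian vectors supported on $Z_j$. This estimates all the numbers $\|(Qe_i)_{Z_j}\|^2$ within a factor 2. Add to $Z_j$ each $i$ whose estimate is at least $\eta/2$, together with its partner. The true values sum to at most $|Z_j|$, so at most $8|Z_j|/\eta$ coordinates are added. ∎

From now on we assume that none of these estimates fails. A lift is found by target following (Jansen et al., 1996), using the step of Darvay (2003).

**Lemma 4** *A lift can be found with $O(\kappa\sqrt{|Z_J|})$ calls. After its cut, the disfavored coordinates of any candidate sum to at most $n/\kappa$.*

**Proof** We maintain a positive vector $p\in\mathbf 1+\mathcal V$, starting from $p=\mathbf 1$. Put $a=\sqrt{p\,\sigma p}$. Let $t=\sigma t\ge\mathbf 1$ be a target with $\|t-a\|\le1/2$. Take the balanced weights $w=\sigma p/p$ and $b=(t-a)/\sqrt w$. Then $v(b)=2P_wb$.

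The vector $d=\sqrt w\,(v(b)-b)$ has norm $\|t-a\|$, and $\sigma d=-d$ by Lemma 2. Moreover $\sqrt w\,(p+v(b))=t+d$. So $p+v(b)$ is positive, and its value of $a$ is $\sqrt{t^2-d^2}$. This is within $\|d\|^2\le1/4$ of $t$.

We can therefore move the target from $\mathbf 1$ to $\mathbf 1+(\kappa+1)\mathbf 1_{Z_J}$ in steps of length $1/4$. At the end $a\ge\kappa+1$ on $Z_J$, so $v=p-\mathbf 1$ is a lift. The last claim follows from $\langle\sigma v,x\rangle=0$, $v\ge-1$ and $\sum_i x_i=n$. ∎

### 4.3 The potential

Since $z$ minimizes $\Phi$ over a convex set, $\Phi(x)-\Phi(z)$ is at least the Bregman divergence of $\Phi$ between any candidate $x$ and $z$. Write $B_\tau$ for the Bregman divergence of $\psi_\tau$. Direct calculation gives, for $t\ge0$,
$$B_\tau(t,t_0)\ge\tfrac12\min\{(t-t_0)^2/\tau,\ |t-t_0|\}\qquad\text{if }0\le t_0\le\tau,\tag{6}$$
$$t+B_\tau(t,t_0)\ge\tau/2\qquad\text{if }t_0\ge\tau.\tag{7}$$

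**Lemma 5** *A run of Algorithm 2, up to a restart, has $O(\ell^{14})$ epochs and $O(n/G)$ rounds. Throughout the run,*
$$|A|\le\sqrt n\,\ell^6,\qquad\sum_{i\text{ high}}2^{l(i)}/l(i)^2=O(n/G).\tag{8}$$
*In each round, every $x\in D$ and its displacement $\Delta=x-z$ satisfy the following.*

1. *The low part of $\Delta$ has norm at most $2G$.*
2. *There are at most $2G/R$ spikes. Over the other coordinates of level 0, $\sum\Delta_i^2\le2GR$.*
3. *$\sum_{i\text{ high}}\Delta_i^2/\lambda_{l(i)}^2\le1$, where $\lambda_l^2=6\cdot2^ll^2G^2$.*
4. *Over the disfavored coordinates of level at most $l^*$, $\sum\Delta_i^2\le2G\tau_{l^*}/\Lambda$.*

**Proof** The minimum of $\Phi$ over $\mathcal C$ never decreases. By (7), a promotion from level $l$ raises it by at least $\beta_l\tau_l/2$. A round that empties $D$ raises it by at least $G$. Every other round ends an epoch.

On candidates, the initial terms of $\Phi$ and those added by promotions total at most $3n\sum_l\beta_l\le8n$. By Lemma 4, each epoch adds at most $2\Lambda n/\kappa$. So $\Phi\le9n$ on $\mathcal C$ during the first $2\ell^{14}$ epochs.

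During these epochs there are $O(n/R)$ promotions and at most $\sqrt n$ hits. By item 2, each hit adds at most $4G/R$ coordinates to $A$. Hence $|A|\le\sqrt n\,\ell^6$. Each completed epoch enlarges $A$ by more than $k$, so there are at most $\ell^{14}+1$ epochs in all. The bound on the rounds and the second part of (8) follow from $\Phi\le9n$.

It remains to prove the four items, whose proofs do not use these counts. At the start of a round $z_i<\tau_{l(i)}$ for all $i$. Thus (6) gives
$$\sum_i\beta_{l(i)}\min\{\Delta_i^2/\tau_{l(i)},\ |\Delta_i|\}\le2G.$$
In particular $|\Delta_i|\le2G$ for low $i$, and $|\Delta_i|\le3\tau_{l(i)}$ for high $i$. Items 1–3 follow. Item 4 follows in the same way from the terms $\Lambda\psi_{\tau_{l^*}}$. ∎

### 4.4 Misses are rare

**Lemma 6** *Every hit $x$ satisfies $\|Qx\|_A\le2\delta$ at the time it is tested. The total number of misses is $o(n/G)$.*

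**Proof** Suppose that $x$ was chosen after a cut $Q\phi$. Then $\langle\phi,q(x)-Qx\rangle>\delta$, so $x$ is a miss. Hence a hit has $\|q(x)\|_A\le\delta$, which proves the first claim.

The error of the prediction is
$$Qx-q(x)=Q(I-\Pi)\Delta^S+(Q-\hat Q)\Delta^\circ .$$
By Lemma 5, $\Delta^\circ$ is the sum of two vectors. One has norm at most $2G$ and is supported on $A\setminus S$ and the spikes. The other has norm at most $\sqrt{2GR}$. Since $k+2s\le2k$, (4) gives
$$\|(Q-\hat Q)\Delta^\circ\|_A\le2G\ell^{-3}+2\sqrt{2GR}=o(\delta).$$
By (5), any $s$ entries of $Q(I-\Pi)\Delta^S$ outside $Z_1$ have joint norm at most $2G\sqrt{s\eta}=o(\delta)$.

At a miss, therefore, the unit vector $e$ in the direction of $(I-\Pi)\Delta^S$ satisfies $\|(Qe)_{A\setminus Z_1}\|\ge\delta/(4G)$. Within an epoch these vectors are orthonormal and supported on $S$. By (5), the submatrix of $Q$ with rows $A\setminus Z_1$ and columns $S$ has squared Frobenius norm at most $\eta|A\setminus S|$. So the epoch has at most $16(G/\delta)^2\eta|A\setminus S|$ misses, with $A$ taken at its end. The sets $A\setminus S$ of different epochs are disjoint, and (8) completes the proof. ∎

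### 4.5 Repeated hits are rare

This is the main step. Fix an epoch and number its repeated hits $t=1,\dots,T$. Let $x_t$, $x_t^-$, $y_t$ and $g_t$ be the vectors of step 4(c). Let $A_t$ be the active set after that step, and put $H_t=A_t\setminus Z_1$. The sets $H_t$ increase and are closed under $\sigma$, and $g_t$ is supported on $H_t$.

At most $s$ coordinates have entered $A$ since $x_t^-$ was tested. Lemmas 5 and 6 therefore give
$$\|(Qx_t)_{H_t}\|\le2\delta,\qquad\|(Qy_t)_{H_t}\|\le4\delta,\qquad\|(y_t)_{A_t^c}\|\le2\sqrt{2GR}.\tag{9}$$
The cuts of step 1 force $Qx_t$ and $Qy_t$ to vanish on the high coordinates and their partners. Since $\|Qy_t\|^2=\langle y_t,Qy_t\rangle$ and the low part of $y_t$ has norm at most $4G$, we also have
$$\|Qy_t\|\le4G.\tag{10}$$

We first show that each repeated hit produces a new direction.

**Lemma 7** *If $g\in g_t+\operatorname{span}(g_1,\dots,g_{t-1})$, then $\|Qg\|_w\ge\sqrt n/5$.*

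**Proof** Let $f$ be $y_t-g_t$ with its exceptional coordinates set to zero. We claim that $\|f\|_w^2=o(n)$.

Outside $Z_J$ we have $\chi=1$ and $w=1$, so these coordinates contribute at most $8GR$ by (9). Inside $Z_J$ we use $|f_i|\le|(y_t)_i|$ and Lemma 5:

- The low favored coordinates contribute at most $16G^2/\ell$. This is $o(n)$ because $c<1/2$.
- The remaining favored coordinates lie in $S$ and have level at most $l^*$. They contribute at most $4\varepsilon^2\lambda_{l^*}^2=o(n)$.
- The disfavored coordinates contribute at most $8\varepsilon^{-2}G\tau_{l^*}/\Lambda=o(n)$.

This proves the claim.

The candidate $x_t$ is orthogonal to the weighted cuts at $x_t^-$, at $Qg_1,\dots,Qg_{t-1}$, and at the exceptional $e_i$. Since
$$x_t-x_t^--Pg_t=(y_t-g_t)+Qg_t,$$
some linear combination $b$ of those vectors satisfies $x_t-b-Pg_t=f+Qg$. Only the low part of $g_t$ contributes to $\langle\sigma g_t,Qx_t\rangle$, so this term is at most $8G\delta=o(n)$ by (9). Now (2) and Lemma 2 give
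$$n/16\le\big(\|Qg\|_w+o(\sqrt n)\big)^2+o(n).\qquad∎$$

New directions are counted by a determinant argument, of the kind used for the second-order perceptron (Cesa-Bianchi et al., 2005).

**Lemma 8** *Let $0<\alpha\le B$ and let $M$ be a matrix. Suppose that vectors $a_t,a_t'$ for $t=1,\dots,T$ satisfy the following.*

1. *$\langle a_r,a_t'\rangle=0$ for $r\le t$, and $\|a_t'\|\le B$.*
2. *$a_t$ is at distance at least $2\alpha$ from $\operatorname{span}(a_1,\dots,a_{t-1})$.*
3. *$\|a_t'-a_t-M\xi_t\|\le\alpha$ for some $\xi_t$ with $\|\xi_t\|\le1$.*

*Then $T\le10(B/\alpha)^2\sum_i\ln(1+\|Me_i\|^2/B^2)$.*

**Proof** Let $u_1,\dots,u_T$ be the Gram–Schmidt orthonormalization of the $a_t$. Let $E_t$ be the projection onto the orthogonal complement of $u_1,\dots,u_t$, and put $K_t=I+M^\top E_tM/B^2$.

Since $E_t(a_t'-a_t)=a_t'$, we have $\|E_tM\xi_t\|\le2B$, and so $\xi_t^\top K_t\xi_t\le5$. Since $\langle u_t,a_t'\rangle=0$, we have $|\langle u_t,M\xi_t\rangle|\ge\alpha$. With $m_t=M^\top u_t/B$ we have $K_{t-1}=K_t+m_tm_t^\top$. By Cauchy–Schwarz,
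$$\frac{\det K_{t-1}}{\det K_t}=1+m_t^\top K_t^{-1}m_t\ge1+\frac{\langle m_t,\xi_t\rangle^2}{\xi_t^\top K_t\xi_t}\ge1+\frac{\alpha^2}{5B^2}.$$
Multiply over $t$. Then use $\det K_T\ge1$ and Hadamard's inequality for $\det K_0$. ∎

The next proof uses the shells. It is a discrete form of the cutoff argument behind Caccioppoli's inequality for harmonic functions.

**Lemma 9** *The total number of repeated hits is $o(n/G)$.*

**Proof** *Step 1: a factorization adapted to the shells.* Let $\mathcal E$ be the diagonal matrix with entries $\varepsilon$ on $S$ and $1/\ell$ elsewhere. Define $U:\mathbb R^n\to\mathbb R^{2n}$ by $Uy=(Qy,\mathcal Ey)$. Then $U^\top U=Q+\mathcal E^2$ and $\|U\|^2\le2$.

Let $\mathcal U_j=U\mathbb R^{Z_j}$ for $0\le j\le J$, and let $\mathcal U_{-1}=\{0\}$ and $\mathcal U_{J+1}=\mathbb R^{2n}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal U_j\cap\mathcal U_{j-1}^\perp$, and put $\Omega=\sum_j\omega_j\Pi_j$. Then $0\prec\Omega\preceq I$.

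If $i$ is in shell $j$, then $Ue_i\in\mathcal U_j$. Suppose that $j\ge2$. The inner products of $Ue_i$ with the vectors $Ue_{i'}$, $i'\in Z_{j-2}$, are the entries $Q_{ii'}$. The Gram matrix of those vectors is at least $\varepsilon^2I$. So (5) gives
$$\Big\|\sum_{j'\le j-2}\Pi_{j'}Ue_i\Big\|\le\sqrt\eta/\varepsilon.\tag{11}$$

*Step 2: the vectors for Lemma 8.* Put $r_t=(Qy_t)_{H_t}$ and
$$a_t=\Omega^{-1/2}Ug_t,\qquad a_t'=\Omega^{1/2}(Qy_t,\,-\ell r_t).$$
Take $B=5G$ and $\alpha=\sqrt{n/\ell}\,/11$.

For $t'\le t$, the vector $g_{t'}$ is supported on $H_t$, which is disjoint from $S$. Hence
$$\langle a_{t'},a_t'\rangle=\langle g_{t'},Qy_t\rangle-\langle g_{t'},r_t\rangle=0.$$
By (9) and (10), $\|a_t'\|\le B$. This is condition 1.

Now let $g$ be as in Lemma 7, and put $a=\Omega^{-1/2}Ug$. Then $\|Qg\|\le\|a\|$. Since $g$ vanishes on $S$,
$$\|(Qg)_S\|=\|(U^\top Ug)_S\|\le\sqrt2\,\|\Pi_0Ug\|\le\sqrt2\,\varepsilon\|a\|.$$
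The weights are at most $\varepsilon^{-2}$ on $S$ and at most $\ell$ elsewhere, so $\|Qg\|_w^2\le(\ell+2)\|a\|^2$. Lemma 7 now gives condition 2.

*Step 3: the difference $a_t'-a_t$.* Define
$$\mathcal My=\Omega^{1/2}Uy-\Omega^{-1/2}U(\chi y)-\Omega^{1/2}(0,\mathcal Ey).$$
Then
$$a_t'-a_t=\mathcal M(y_t)_{A_t}+\Omega^{1/2}\big(Q(y_t)_{A_t^c},\,-\ell r_t\big),$$
and the last term has norm $o(\alpha)$ by (9).

Consider the first two terms of $\mathcal M$. Their block from shell $j$ to the range of $\Pi_{j'}$ is the corresponding block of $U$, multiplied by a scalar. The block of $U$ is zero for $j'>j$. For $j'\le j$ the scalar is as follows.

- For $j\le1$ it is $\sqrt{\omega_{j'}}\le1/J$.
- For $j\ge2$ it is $(\omega_{j'}-\omega_j)/\sqrt{\omega_{j'}}$. This vanishes for $j'=j$. Its absolute value is at most $3/J$ for $j'=j-1$, and at most $1/\varepsilon$ for $j'\le j-2$.

Let $\mathcal M_{\rm far}$ collect the blocks with $j'\le j-2$. It vanishes on $Z_1$, and by (11) its columns have norm at most $\sqrt\eta/\varepsilon^2=\ell^{-6}$. The other blocks lie on two block diagonals, and $\|\mathcal E\|\le1/\ell$. Therefore
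$$\|\mathcal M-\mathcal M_{\rm far}\|=O(1/J).$$
It follows that every column of $\mathcal M$ has norm $O(1/J)$. The columns indexed by $S$ have norm $O(\varepsilon)$.

The low part of $y_t$ has norm at most $4G$, and $G/J=o(\alpha)$ because $c<1/2$. So on the low part of $(y_t)_{A_t}$ we may replace $\mathcal M$ by $\mathcal M_{\rm far}$, at a cost $o(\alpha)$. By Lemma 5, condition 3 then holds for the matrix $M$ with columns
$$4\sqrt2\,G\,\mathcal M_{\rm far}e_i\quad(i\in A\setminus S),\qquad 2\sqrt2\,\lambda_{l(i)}\mathcal Me_i\quad(i\text{ high}).$$
Here $A$ and the levels are taken at the last hit of the epoch. This is valid because they only grow.

*Step 4: counting.* We add up the sum in Lemma 8 over all epochs. By (8), the columns of the first kind contribute $O(\sqrt n\,\ell^{-6})$.

Put $\gamma=(3+2c)/4<1$, and recall that $\ln(1+t)\le t^\gamma/\gamma$. A column of the second kind, with level $l$ and $\|\mathcal Me_i\|=\zeta$, contributes
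$$\ln\big(1+O(2^ll^2\zeta^2)\big)=O(\zeta^{2\gamma}\,2^l/l^2).$$
A coordinate is high and outside $S$ in at most one epoch, and there $\zeta=O(1/J)$. In each of the $O(\ell^{14})$ later epochs, $\zeta=O(\varepsilon)$. By (8), these columns contribute $O\big((J^{-2\gamma}+\ell^{-3})\,n/G\big)$.

Finally, $(B/\alpha)^2=O(\ell^{1+2c})$. Since $1+2c<2\gamma<2$ and $J=\ell^{1-o(1)}$, the total number of repeated hits is $o(n/G)$. ∎

### 4.6 Convergence

**Theorem 10** *Fix $c\in(0,1/2)$.*

*(a) Algorithm 2 solves the phase problem with $O(\sqrt n(\ln n)^{-c})$ calls in expectation.*

*(b) For $N\ge2$, every subspace $V\subseteq\mathbb R^N$ and every $\nu\in(0,1)$, a randomized algorithm finds an admissible hypothesis of margin at least $\rho^*-\nu$. Its output is always correct, and its expected number of calls is*
$$O\big(\sqrt N(\ln N)^{-c}\ln(2/\nu)\big).$$
*If $\nu\ge1/(4\sqrt N)$, the factor $\ln(2/\nu)$ can be omitted.*

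**Proof** (a) With probability $1-O(1/n)$, all the estimates of Lemma 3 succeed. In that case we count the calls as follows.

- The sketch takes $O(\sqrt n/\ell)$ calls.
- By (5) and (8), $|Z_J|\le n^{3/4}\ell^6$. So setting up all epochs takes $n^{3/8}\ell^{O(1)}$ calls.
- By (8), the cuts in step 1 take $O(n/G)$ calls. So do the cuts in step 3 at coordinates outside $S$.
- The cuts in step 3 at coordinates of $S$ take $O((n/G)\,l^{*2}2^{-l^*})$ calls per epoch, which is $o(n/G)$ in all.
- Each round and each pass through step 4 takes $O(1)$ further calls. A pass ends a round, or is the first hit of a round, a miss, or a repeated hit. By Lemmas 5, 6 and 9 there are $O(n/G)$ passes.

The total is $O(n/G)<\sqrt n$, so the run ends with $\mathcal C$ empty. A run in which an estimate fails costs at most $\sqrt n$ calls. All cuts lie in $\mathcal V^\perp$ whether or not the estimates are correct, so Lemma 1 always yields a valid solution.

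(b) We first prove the bound with $\ln(N/\nu)$ in place of $\ln(2/\nu)$. Following the idea of self-dual embedding (Ye et al., 1994), let $L\subseteq\mathbb R^{4N}$ consist of the vectors
$$\big(t\mathbf 1+v-s\mathbf 1,\ \ t\mathbf 1-v+s\mathbf 1,\ \ q^+,\ \ q^-\big).\tag{12}$$
Here $v\in V$, the numbers $s,t$ are real, and
$$q^+-q^-\in V^\perp,\qquad\langle\mathbf 1,q^++q^-\rangle=sN,\qquad\langle\mathbf 1,q^+-q^-\rangle=tN.$$
By duality, $\theta^*=\max\{\langle\mathbf 1,q\rangle:q\in V^\perp,\ \|q\|_1\le1\}$. Hence $L$ contains a nonzero vector $x^*\ge0$, with $s=1$ and $t=\theta^*$.

Run Algorithm 1 to obtain $x$ and $u$ as in (3). Let $i$ be a largest coordinate of $x^*$. From $\langle x^*,u\rangle=0$ and $u\ge-1$ we get $u_i\le4N-1$. Hence $2+x_i\ge\mu/(5N)$.

Write $x$ in the form (12). Its entries sum to $(2t+s)N$, so $(2t+s)N\ge\mu/(5N)-5N$. Also $t\le s+2$, because $q^-\ge-1$. It follows that $s\ge\mu/(15N^2)-3$. Furthermore,
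$$tN\le\theta^*\|q^+-q^-\|_1\le\theta^*(s+4)N,\qquad\|v-s\mathbf 1\|_\infty\le t+1.$$
So once $s>0$ we have $\|v/s-\mathbf 1\|_\infty\le\theta^*+5/s$. Thus $\mu=O(N^2/\nu)$ suffices, and this takes $O(\ln(N/\nu))$ phases.

If $\nu<1/(4\sqrt N)$, then $\ln(N/\nu)=O(\ln(2/\nu))$ and we are done. For larger $\nu$ the early phases can be made cheaper. Appendix B shows that the total is then $O(\sqrt N(\ln N)^{-c})$. ∎

Theorem 10 applies to any system of homogeneous linear inequalities with $N$ rows. If the column space of its matrix contains a vector with entries in $[\rho,1]$, then taking $\nu=\rho/2$ solves the system strictly. The expected number of linear system solves is $O(\sqrt N(\ln N)^{-c}\ln(2/\rho))$.

## 5. Comparison with Deterministic Algorithms

We now show that Theorem 10 cannot be derandomized. The proof uses a resisting oracle (Nemirovski and Yudin, 1983). The idea of building the subspace while the algorithm runs is due to Todd and Ye (1996), who applied it to a class of interior point methods. Letters in this section have local meanings.

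**Theorem 11** *Let $N$ be large. For every deterministic algorithm making at most $T=\lfloor\sqrt N/500\rfloor$ calls, there are two subspaces that give it identical answers. One has $\rho^*=0$ and the other has $\rho^*>1/(4\sqrt N)$. Hence the algorithm cannot always reach accuracy $\nu=1/(4\sqrt N)$.*

We need vectors that have one large entry and satisfy given linear constraints. The following lemma uses the volumetric spanners of Bhaskara et al. (2023).

**Lemma 12** *Let $K,H\ge1$ be integers and $|I|>2KH$. Any $K$ homogeneous linear equations have a solution supported on $I$ in which one entry equals $H$, and the other entries lie in $[-1,1]$ and have squares summing to at most $H$.*

**Proof** Let $g_i\in\mathbb R^K$ be the coefficient vector of variable $i$. Work in the span of these vectors; the claim is trivial if it is zero. Choose $I'\subset I$ of size $2K$ to maximize $\det\sum_{j\in I'}g_jg_j^\top$.

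For $i\notin I'$, put $M=\sum_{j\in I'\cup\{i\}}g_jg_j^\top$ and $\pi_j=g_j^\top M^{-1}g_j$. Removing $j$ multiplies $\det M$ by $1-\pi_j$. So $\pi_i$ is the smallest of $2K+1$ numbers whose sum is at most $K$, and $\pi_i<1/2$. Thus $g_i$ is a combination of the $g_j$, $j\in I'$, whose coefficient vector has squared norm $\pi_i/(1-\pi_i)\le1$.

Remove $I'$ and repeat, $H$ times in all. Take an index $i$ that remains, and add up its $H$ relations. ∎

**Proof of Theorem 11** Put $H=\lceil6\sqrt N\rceil$. Let $X$ be the span of the answers $x$ given so far, and let $U$ be the span of the weighted residuals $w(b-x)$. Every $V$ with $X\subseteq V\subseteq U^\perp$ is consistent with these answers. We maintain vectors $p,q$, both initially $\mathbf 1$, such that
$$X\perp U,\qquad p\perp U,\qquad q\perp X,\qquad\langle p,q\rangle=N.$$

*Moving $p$ and $q$.* Call $i$ *fresh* if $p_i,q_i\in[3/4,5/4]$. Suppose that at least $N/2$ coordinates are fresh, and consider a call $(w,b)$. Split the fresh coordinates into a half with the smaller weights and a half with the larger weights.

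By Lemma 12 with $K=2T+2$, divided by four, there are vectors $\Delta q$ on the first half and $\Delta p$ on the second half with the following properties. Both $\sqrt w\,\Delta p$ and $\Delta q/\sqrt w$ are orthogonal to
$$\sqrt w\,X,\quad U/\sqrt w,\quad\sqrt w\,p,\quad q/\sqrt w,\quad\sqrt w\,b.$$
In addition, $\Delta p\perp\mathbf 1-1/p$ and $\Delta q\perp\mathbf 1-1/q$. By the choice of the halves,
$$\|\sqrt w\,\Delta p\|\,\|\Delta q/\sqrt w\|\ge H^2/16>2N.$$
Shrink $\Delta q$ until this product equals $2N$.

*Answering the call.* Multiply $X,p,\Delta p,b$ by $\sqrt w$ and divide $U,q,\Delta q$ by $\sqrt w$. This reduces to the case $w=\mathbf 1$. Let $P_U$ be the projection onto $U$, and put
$$\tau=\frac{\|\Delta p\|}{\|\Delta q\|},\qquad q'=q-P_Uq,\qquad\lambda=\frac{\tau\langle q',b\rangle}{N+\tau\|q'\|^2},$$
$$u_0=P_Ub+\lambda q',\qquad x_0=b-u_0.$$
Then $x_0\perp U$ and $u_0\perp X$, and
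$$\langle p,u_0\rangle=\lambda N,\qquad\langle q,x_0\rangle=\lambda N/\tau,\qquad\langle x_0,u_0\rangle=\lambda^2N/\tau.$$
The vector
$$\xi=\lambda N\Big(\frac{\Delta p}{\|\Delta p\|^2}-\frac{\Delta q}{\tau\|\Delta q\|^2}\Big)$$
is orthogonal to $X,U,p,q,x_0,u_0$, and $\|\xi\|^2=\lambda^2N/\tau$. Answer $x=x_0+\xi$, with residual $u=u_0-\xi$. Then
$$\langle x,u\rangle=\langle p+\Delta p,u\rangle=\langle q+\Delta q,x\rangle=0.$$
So all invariants hold for $p+\Delta p$ and $q+\Delta q$.

*Fresh coordinates last.* Let $\psi(t)=t-1-\ln t$ and $\Psi=\sum_i(\psi(p_i)+\psi(q_i))$. The first-order change of $\Psi$ in a call vanishes by construction. For each of the two vectors, the large entry contributes at most $H/3$ to the remainder and the other entries at most $H/8$. So $\Psi$ grows by at most $H$ per call. A coordinate that is not fresh contributes more than $1/40$ to $\Psi$. Hence at most $40TH\le N/2$ coordinates ever cease to be fresh.

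Only fresh coordinates are changed, so all entries of $p$ and $q$ stay in $[1/2,(5+H)/4]$. For $V=X$, the positive vector $q\perp V$ shows that $\rho^*=0$. For $V=X+\mathbb Rp$ we have $\rho^*\ge2/(5+H)>1/(4\sqrt N)$. The algorithm gives the same output for both subspaces. If that output is admissible for the first, its margin is at most 0, which is not accurate enough for the second. ∎

## 6. Conclusion

We have studied how many calls to an exact least-squares base learner are needed to maximize the margin. At accuracy $1/(4\sqrt N)$, deterministic algorithms need $\Omega(\sqrt N)$ calls, while a randomized algorithm needs only $O(\sqrt N(\ln N)^{-c})$, for any fixed $c<1/2$. The same bound holds per bit at every higher accuracy. The $\sqrt N$ solves per bit of interior point methods are therefore not optimal among algorithms that use a black-box solver.

Our saving is limited by the number of shells, because each shell may be larger than the previous one by a polylogarithmic factor. We do not know whether $N^{1/2-\Omega(1)}$ calls per bit suffice, and we have not proved a randomized lower bound. It is also open whether the saving can be turned into a saving in running time.

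## Appendix A. Simulating Projections

Suppose that weighted projections onto a subspace $L$ take $O(1)$ calls. The same then holds for each of the following subspaces.

- **$L^\perp$.** The $w$-projection of $b$ onto it is $b-b'/w$, where $b'$ is the $(1/w)$-projection of $wb$ onto $L$.
- **$L/p$, for a known positive vector $p$.** Rescale the weights and the target.
- **A product of two such subspaces.** Project each factor separately.
- **$L+\mathbb Ra$, for a known vector $a$.** Project $a$ as well, and use one Gram–Schmidt step. By taking complements, the same holds for $L\cap a^\perp$.
- **$K=\{(v,-v):v\in L\}$.** Add the two weights of each coordinate, and use the weighted average of the first target and the negated second target.

For the subspace (12), first project $\mathbf 1$ onto $V$. Either $\mathbf 1\in V$, and the problem is solved, or we obtain $q_0\in V^\perp$ with $\langle\mathbf 1,q_0\rangle=N$. Let $K=\{(v,-v):v\in V\}$. Then (12) arises from $K\times K^\perp$ by imposing $\langle\mathbf 1,q^+\rangle=\langle\mathbf 1,q^-\rangle=0$ and adding the two vectors $(-\mathbf 1,\mathbf 1,\mathbf 1/2,\mathbf 1/2)$ and $(\mathbf 1,\mathbf 1,q_0/2,-q_0/2)$. The subspace $L_t$ of Appendix B is $K$ plus one known vector.

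## Appendix B. The Early Phases

We prove the last statement of Theorem 10(b). It suffices to treat $\nu=1/(4\sqrt N)$.

**Lemma 13** *Suppose that known cuts force $x_i\le B$ on the first half of the coordinates of every candidate, where $B\ge1$. Then the phase problem can be solved with $O((nB)^{1/3})$ calls.*

**Proof** Define $G'$ by $6G'^{3/2}B^{1/2}=n/17$. Use the balanced weights that equal $\sqrt{G'/B}$ on the first half. Let the potential be the sum of $x_i^2/(2B)$ over the first half and $\psi_{G'}(x_i)$ over the second half. Let $z$ be its minimizer over $\mathcal C$.

If an unmarked coordinate of the second half has $z_i\ge G'$, mark it, add $x_i$ to the potential, and make the weighted cut at $e_i$. By (7), the minimum rises by at least $G'/2$.

Otherwise make the weighted cut at $z$. Suppose that a candidate $x$ survives whose potential exceeds that of $z$ by at most $G'$. Then $x-z$ has squared norm at most $2BG'$ on the first half. By (6), it has squared norm at most $4G'^2$ on the unmarked part of the second half. Lemma 2 with $g=0$ gives $\langle x,\sigma x\rangle\le6G'^{3/2}B^{1/2}$, which contradicts (2). So the minimum rises by at least $G'$.

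The potential is at most $4n$ on candidates. Hence $O(n/G')$ calls empty $\mathcal C$. ∎

**A test.** For $t\in(0,1]$ let
$$L_t=\{(st\mathbf 1+v-s\mathbf 1,\ \ st\mathbf 1-v+s\mathbf 1):v\in V,\ s\in\mathbb R\}\subseteq\mathbb R^{2N}.$$
Run Algorithm 1 on $L_t$ up to a scale $\mu\ge8$. Summing (3) over $i$ and using $\langle x,u\rangle=0$ shows that $x$ or $u$ has mean at least $\mu/8$.

- If $x$ does, then $st\ge\mu/8$. Since $x\ge-1$, we get $\|v/s-\mathbf 1\|_\infty\le t+8/\mu$.
- If $u$ does, then $\theta^*\ge t-8/\mu$. Indeed, suppose that $\theta^*\le t$. Then $L_t$ contains a vector $x^*$ with mean $t$ and all entries at least $t-\theta^*$. Hence $2Nt=\langle x^*,u+\mathbf 1\rangle\ge2N(t-\theta^*)\mu/8$.

**The cost of a phase.** In every vector of $L_t$, the sum of coordinates $i$ and $N+i$ is independent of $i$. This gives cuts that cost no calls. They force every candidate $x$ of the phase at scale $\mu'$ to satisfy
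$$p_ix_i+p_{N+i}x_{N+i}=\varsigma\qquad(i=1,\dots,N)$$
for a common value $\varsigma$. Since $1\le p\le\mu'$ and $\sum_ix_i=4N$, we get $x_i\le\varsigma\le4\m u'$ on the first half. By Lemma 13 and Theorem 10(a), for any fixed $c'\in(c,1/2)$, this phase can be solved with an expected
$$O\big(\min\{(N\mu')^{1/3},\ \sqrt N(\ln N)^{-c'}\}\big)$$
calls.

**The search.** Maintain an interval that contains $\theta^*$, together with a vector whose error is at most its upper end. Start from $[0,1]$ and $v=0$. Test the midpoint, with $\mu$ the least power of four that is at least $32$ divided by the length of the interval. The length then shrinks to at most $3/4$ of its value. Stop when it is at most $\nu/2$.

In the $j$-th test from the end, the $i$-th phase from the end has $\mu'=O((3/4)^{i+j}\sqrt N)$. Summing over $i$ and $j$, the expected number of calls is
$$O\big(\sqrt N(\ln N)^{-c'}(\ln\ln N)^2\big)=O\big(\sqrt N(\ln N)^{-c}\big).\qquad∎$$
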